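# StackTune: An Exponential Speed-Up from Depth in Layer-by-Layer Forward-Forward Learning of Linear Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-forward (FF) algorithm trains each layer on its own loss, which suits devices that cannot afford backpropagation. It has been unclear whether its additional layers provably help. We show that they can reduce the number of errors exponentially. We study StackTune, a variant of the error-triggered, buffer-less LightTune rule. It places layer-normalized ReLU layers, with fixed biases and small, nearly isometric initial weights, on a frozen $d$-dimensional feature map. The layers are trained one at a time by stochastic gradient descent with hard negatives. With $O(d\ln(2/\gamma))$ layers, StackTune makes at most $55\,d\,E+O(d^3\ln(2/\gamma))$ errors on every interval of every data stream. Here $E$ counts the rounds that the best linear readout of the features fails to separate with margin $\gamma$. Conversely, for $d\ge3$, small centered initial weights and any schedule of small steps, $L$ layers can be forced into $(1/\gamma)^{\Omega(\min\{1,d/L\})}$ errors on separable data as $\gamma\to0$. This exponent is optimal up to a constant factor. The gain arises because the local gradient steps carry out the rescaling step of a polynomial-time linear programming algorithm.

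## I. Introduction

A model deployed on a wireless modem has to adapt without a backward pass or a store of past samples. LightTune, proposed by Ali and Penna [1], meets these constraints by taking one forward-forward (FF) step [2] whenever the prediction error reaches a tolerance $\delta$. A single count therefore measures both its accuracy and its training cost: the number of triggered updates.

The natural question is whether a deep FF network makes this count smaller than a single layer does. No layer is told what the next one needs, and recent theory and experiments mostly describe how depth fails to help [3]–[5].

This paper shows that, in a layer-by-layer form of LightTune, depth changes the count from a power of the inverse margin to its logarithm. The reason lies in the per-neuron loss of [1]. All neurons in a layer pursue the same target, so their common motion is a perceptron. At the same time, the differences between neurons contract along the inputs on which the layer errs. Layer normalization discards the common part and passes on the differences. A layer that keeps failing thus hands the next layer a better-conditioned problem.

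**Contributions.**

1) We give an FF algorithm, StackTune, whose errors on any interval of any stream number at most $55d$ times those of the best margin-$\gamma$ linear readout of the frozen features, plus $O(d^3\ln(2/\gamma))$ (Theorem 1). The assumptions concern only the hyperparameters and the initialization. Width $d+1$ suffices. The result covers both losses of [1] and, for antipodally encoded binary labels, a layer-wise logistic loss as in [2].

2) We prove that depth is necessary for this algorithm. With either loss of [1], small centered initial weights and small steps, no width or schedule avoids $(1/\gamma)^{\Omega(\min\{1,d/L\})}$ errors at depth $L$, for fixed $d\ge3$ and small $\gamma$ (Theorem 2). Theorem 1 attains this exponent up to a constant factor.

3) For bounded integer features we remove the margin condition altogether. In particular, StackTune learns every Boolean threshold function of $n$ bits with $O(n^4\log n)$ errors. We also apply the bound to block error rate (BLER) prediction.

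**Organization.** Section II gives background, and Section III defines the algorithm. Section IV states the guarantees, Section V applies them, and Section VI concludes. The proofs are in the appendices.

## II. Background and Related Work

### A. The Forward-Forward Algorithm and LightTune

An FF network receives an input $x$ together with a candidate label $y$ from a finite set $\mathcal Y$. The goodness of a layer is the squared norm of its activation, and the network predicts the label of largest goodness. Training uses a positive pass with the true label $y_+$ and a negative pass with a wrong label $y_-$.

We index the two passes by $s\in\{+1,-1\}$. For a layer with $M$ neurons, activations $h_s$ and goodness threshold $T$, LightTune uses the per-neuron loss

$$
\mathcal L=\frac1M\sum_{j=1}^M\sum_s \ell_s\big(h_s[j]^2\big), \tag{1}
$$

where $\ell_s$ is either quadratic or Softplus:

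$$
\ell_s(g)=(g-T)^2-4s(g-T)\qquad\text{or}\qquad \ell_s(g)=8\ln\big(1+\exp(-s(g-T))\big).
$$

The factor 8 only rescales the learning rate. An update occurs when the error $e(\hat y,y_+)$ of the prediction $\hat y$ is at least $\delta$. Hard negative sampling sets $y_-=\hat y$.

### B. Related Work

1. **Guarantees for FF.** Ali and Penna [1] state that the error frequency vanishes on i.i.d. data, assuming a lower bound on the gradient at every error. We do not use that theorem. Its telescoping step treats the updated parameters as independent of the sample that produced them, and its bound has no term for label noise. Wu, Liu and Chen [3] prove a local Polyak–Łojasiewicz inequality and convergence up to an error floor under concurrent updates. They also give conditions under which representations collapse with depth. Empirical limits of FF are reported in [4], [5].

2. **Single-layer rules.** The perceptron makes $O(1/\gamma^2)$ mistakes at margin $\gamma$ [6]. It and related local rules need exponentially many on some Boolean threshold functions [7], [8]. Maass and Turán [7] obtain polynomial bounds from cutting-plane methods, with a better dependence on the dimension than ours.

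3. **Rescaled perceptrons.** Betke [9], Dunagan and Vempala [10], and Peña and Soheili [11] solve linear programs by alternating perceptron-like phases with explicit linear transformations. Closest to our work are the multi-rank rescalings of Hoberg and Rothvoss [12] and of Dadush, Végh and Zambelli [13]. The latter use $O(d^3\ln(1/\gamma))$ calls to a separation oracle. Our determinant argument adapts the volume arguments of these papers.

**Our Work.** The algorithms in [9]–[13] construct their rescaling in a separate step. We show that FF gradient steps produce one without being designed to. We also make the argument tolerate wrong labels and determine how much depth it needs. To our knowledge, this is the first proof that depth reduces the mistakes of an FF algorithm exponentially.

## III. Proposed Fine-tuning Algorithm: StackTune

Throughout, $T\ge2$ (the value in [1] is 9). Norms are Euclidean or operator norms, and activations are computed exactly.

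### A. Architecture

Let $\phi(x,y)\in\mathbb R^d\setminus\{0\}$ be any frozen feature map, such as an offline-trained network. We place $L$ layers of width $M$ on top of it. With $z_0=\phi/\|\phi\|$,

$$
h_l=\mathrm{ReLU}\big(W_lz_{l-1}+\sqrt T\,\mathbf 1\big),\qquad G_l=\|h_l\|^2,\qquad z_l=\frac{\Pi h_l}{\|\Pi h_l\|}. \tag{2}
$$

Here $\Pi=I-\mathbf 1\mathbf 1^\top/M$ and $0/0=0$. The last map in (2) is layer normalization [14], scaled to unit length. The biases are fixed, so a neuron with zero weights sits exactly at the goodness threshold.

### B. Threshold-based Layer-by-Layer Fine-tuning

**Algorithm 1: StackTune.** The parameters are the depth $L$, a budget $K$, a learning rate $\alpha_f$ and the tolerance $\delta$. Set $l=1$ and initialize $W_1$. In each round $t$:

1. Predict $\hat y^{(t)}=\arg\max_{y\in\mathcal Y}G_l(x^{(t)},y)$, breaking ties in a fixed order. Receive $y_+^{(t)}\in\mathcal Y$.
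2. If $e(\hat y^{(t)},y_+^{(t)})\ge\delta$, set $y_-=\hat y^{(t)}$ and $W_l\leftarrow W_l-\alpha_f\nabla_{W_l}\mathcal L$, using the loss (1) of layer $l$.
3. If layer $l$ has now made $K$ updates, freeze it and initialize layer $l+1$, which becomes active. If $l=L$, *reset* instead: return to $l=1$ and initialize $W_1$ again.

A *cycle* consists of the $LK$ updates that lead from an initialization of $W_1$ to the next reset. The algorithm stores no samples and passes no derivative between layers.

The loss, trigger and hard negatives come from LightTune. StackTune differs from it in normalizing between layers, fixing the biases, training and reading out one layer at a time, and resetting.

### C. Closed-Form Update

Let $\omega$ be a row of $\sqrt T\,W_l$, let $z$ be the layer's input, and put $\zeta=\omega^\top z$. If $|\zeta|\le1/8$, the activation is $h=\sqrt T(1+\zeta/T)>0$. Its square is $h^2=T+2r(\zeta)$, where $r(\zeta)=\zeta+\zeta^2/(2T)$.

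Both losses satisfy $\ell_s'(h^2)=4(\psi(r)-s)$, with $\psi(r)=r$ for the quadratic loss and $\psi(r)=\tanh r$ for Softplus. Set $\eta=8T\alpha_f/M$. On layer inputs $z_+,z_-$, every row of norm at most $1/8$ then undergoes the same map

$$
\omega\ \mapsto\ \omega+\eta\sum_s\big(s-f_s(\omega^\top z_s)\big)z_s,\qquad f_s(\zeta)=\Big(1+\frac\zeta T\Big)\psi(r(\zeta))-\frac{s\zeta}T. \tag{3}
$$

## IV. Convergence of StackTune

### A. Definitions and Assumptions

**Definition 1 (Error Count).** For an interval $I$ of rounds, $U(I)$ is the number of $t\in I$ with $e^{(t)}:=e(\hat y^{(t)},y_+^{(t)})\ge\delta$. It equals the number of updates in $I$.

**Definition 2 (Separated Rounds).** Let $0<\gamma\le1$. A unit vector $w\in\mathbb R^d$ *$\gamma$-separates* a round $(x,y_+)$ if

$$
w^\top z_0(x,y_+)\ge\gamma\qquad\text{and}\qquad w^\top z_0(x,y)\le-\gamma\ \text{ whenever } e(y,y_+)\ge\delta .
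$$

We write $E_\gamma(I)$ for the minimum, over $w$, of the number of rounds in $I$ that $w$ does not $\gamma$-separate.

Nothing is assumed about the stream. It may depend on the learner's past behavior.

**Assumption 1 (Step Size and Budget).** For some $\tau\ge1/4$, with $\kappa=\exp(4\tau)$, we have $K\ge(40\,d\,\kappa^2)^2$ and $\eta=\tau/K$.

Define the input spaces by $V_0=\mathbb R^d$ and, once layer $l$ is frozen, $V_l=\Pi W_lV_{l-1}$.

**Assumption 2 (Initialization and Rounding).** Let $\epsilon=1/(100\,d\,\kappa)$ and $0<\sigma\le\eta/4$. Each layer starts from $\sqrt T\,W_l=\sigma Q_l$, where

$$
(1-\epsilon)\|v\|\le\|\Pi Q_lv\|\le\|Q_lv\|\le(1+\epsilon)\|v\|\qquad\text{for all } v\in V_{l-1}.
$$

Each update of $\sqrt T\,W_l$ may include an arbitrary error of norm at most $\epsilon\sigma/K$.

**Remark 1 (Admissible Initializations).** For any $M\ge d+1$, take $Q_1$ with orthonormal columns orthogonal to $\mathbf 1$, and take $Q_l=\Pi$ for $l\ge2$.

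Freshly drawn i.i.d. $\mathcal N(0,1/M)$ entries also work. An $n\times d$ standard Gaussian matrix with $n\ge d$ has singular values within $\sqrt d+u$ of $\sqrt n$, and each side fails with probability at most $\exp(-u^2/2)$ [15]. The condition therefore holds throughout $N$ rounds with probability at least $1-p$ if

$$
M\ge\epsilon^{-2}\Big(1+\sqrt d+\sqrt{2\ln(2N/p)}\Big)^2 .
$$

### B. Preliminary Lemmas

Put $c_s=1-s/T$, so that $c_s\in[1/2,3/2]$ and $c_++c_-=2$.

**Lemma 1 (Neuron Response).** For $|\zeta|\le1/8$,

$$
|f_s'(\zeta)-c_s|\le2|\zeta|,\qquad |f_s(\zeta)|\le\tfrac14,\qquad \zeta f_s(\zeta)\ge0 .
$$

If $\eta\le1/100$ and $\|z_\pm\|\le1$, the map (3) is 1-Lipschitz on the ball $\|\omega\|\le1/8$.

The next three lemmas concern one layer under Assumptions 1 and 2. Its inputs are unit vectors in the $d$-dimensional space $V=V_{l-1}$. Only the action of the weights on $V$ matters, so the rows $\omega_j$ are taken to be projected onto $V$. If the $k$-th update uses inputs $z_{k,\pm}$, we write $a_{k,s}=s\,z_{k,s}$.

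**Lemma 2 (The Layer Is a Perceptron).** Throughout training, every row has norm at most $\rho:=4\tau/\sqrt K$. Moreover, there are $\lambda_{k,s}\in[3/4,5/4]$ such that, after any $n\le K$ updates,

$$
\Big\|\sum_{k\le n}\sum_s\lambda_{k,s}\,a_{k,s}\Big\|\le3\sqrt n. \tag{4}
$$

Once the budget is spent, define the following operators on $V$:

$$
A_k=\sum_sc_s\,a_{k,s}a_{k,s}^\top,\qquad P=(I-\eta A_1)\cdots(I-\eta A_K).
$$

**Lemma 3 (Volume and Stretch).** We have $\|P^{-1}\|\le\kappa$ and $0<\det P\le\exp(-2\tau)$. Suppose $v\in V$ satisfies both $v^\top a_{k,+}\ge0$ and $v^\top a_{k,-}\ge0$ for all but at most $E$ values of $k$. Then

$$
\|P^{-\top}v\|\le\Big(1+\frac1{20d}+10\,\kappa\,\eta\,E\Big)\|v\|.
$$

**Lemma 4 (The Frozen Layer Is a Rescaling).** After $K$ updates, the layer maps every unit $z\in V$ to $JPz/\|JPz\|$. Here $J:V\to V_l$ is a linear bijection whose singular values are within $1/(20d)$ of 1.

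### C. Convergence Theorem

The proof follows the separating vectors from layer to layer, in three steps.

1) **Growth.** Each frozen layer multiplies the volume of any set of readouts by roughly $\exp(2\tau)$ or more.

2) **Confinement.** A readout that is right on most of the layer's errors hardly grows in length.

3) **Consequence.** A ball of good readouts of radius $\gamma$ runs out of room after about $d\ln(2/\gamma)/\tau$ layers. A completed cycle therefore shows that every readout failed often.

**Theorem 1 (Convergence on Arbitrary Streams).** Suppose Assumptions 1 and 2 hold and $L\ge(2d/\tau)\ln(2/\gamma)$. With either loss in (1), for every stream and every interval $I$,

$$
U(I)\le20\,\kappa\,d\,E_\gamma(I)+2LK .
$$

In particular, for $\tau=1/4$ and the smallest admissible $K$ and $L=\lceil8d\ln(2/\gamma)\rceil$,

$$
U(I)\le55\,d\,E_\gamma(I)+O\big(d^3\ln(2/\gamma)\big). \tag{5}
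$$

In (5), only the depth depends on $\gamma$. Since the bound holds on every interval, the algorithm recovers from each change of environment without being told of it. The next two corollaries use the setting of (5).

**Corollary 1 (Distribution Shift).** Let every online sample have law $\mathcal D_2$, with arbitrary dependence between rounds. Let $\mathrm{opt}_\gamma$ be the infimum, over $w$, of the probability that $w$ fails to $\gamma$-separate a sample. If Assumption 2 holds surely, then

$$
\frac1N\sum_{t=1}^N\Pr\big(e^{(t)}\ge\delta\big)\le55\,d\,\mathrm{opt}_\gamma+O\Big(\frac{d^3\ln(2/\gamma)}N\Big).
$$

**Corollary 2 (Quantized Features Need No Margin).** Suppose $\phi$ takes values in $\mathbb Z^d$ with $\|\phi\|\le R$, and set the depth using $\gamma=1/(dR^d)$. Define $E_0(I)$ as in Definition 2, with the inequalities replaced by $>0$ and $<0$. Then

$$
U(I)\le55\,d\,E_0(I)+O\big(d^4\ln(2R)\big).
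$$

**Corollary 3 (Layer-wise Logistic Loss).** Let $\mathcal Y=\{\pm1\}$ and $\phi(x,-y)=-\phi(x,y)$, and suppose that correct predictions trigger no update. Replace (1) by

$$
\sum_s\ln\big(1+\exp(-s(\|h_s\|^2/M-T+\ln3))\big),
$$

and define $\eta=2\alpha_f/(5M)$. If updates are exact and also $K\ge(84\,T\tau)^2$, Theorem 1 remains true.

### D. Necessity of Depth

In the *binary problem*, $\mathcal Y=\{\pm1\}$, $\phi(x,y)=yx$, and exactly the wrong predictions trigger updates. A stream is *$\gamma$-separable* if one vector $\gamma$-separates all of its rounds.

**Theorem 2 (Lower Bound at Depth $L$).** Let $d\ge3$ and $m=\lfloor d/3\rfloor$. Run Algorithm 1 on the binary problem with either loss in (1) and exact updates. Allow:

- any width, and any per-layer budgets $K_l\in\{1,2,\dots,\infty\}$;
- any step size $\eta_{l,k}\in(0,1/100]$ for the $k$-th update of layer $l$;
- any initial matrices $\sqrt T\,W_l$, reused in every cycle, whose rows sum to zero and have norm at most $1/40$.

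Then there is a $\gamma$-separable stream on which the first

$$
n=\Big\lfloor\tfrac1{16}\big(2\gamma\sqrt d\big)^{-1/(2\lceil L/m\rceil)}\Big\rfloor
$$

predictions are all wrong.

**Corollary 4 (Depth–Error Trade-off).** Let $d\ge3$ and $\chi=\min\{1,d/L\}$. Let $U^*$ be the smallest worst-case number of errors on $\gamma$-separable streams among the depth-$L$ settings allowed in Theorem 2. Then, for an absolute constant $C$,

$$
\Big\lfloor\tfrac1{16}\big(2\gamma\sqrt d\big)^{-\chi/12}\Big\rfloor\ \le\ U^*\ \le\ C\,L\,d^2\,(2/\gamma)^{32\chi}.
$$

For example, fix $d\ge3$ and let $\gamma=2^{-b}$. Every fixed depth needs $2^{\Omega(b)}$ updates, whereas a depth proportional to $b$ needs $O(b)$.

## V. Applications of StackTune

### A. BLER Prediction

Let $\mathcal Y\subset[0,1]$, $e(\hat y,y)=|\hat y-y|$ and $\delta\le1$. Let $\varphi(x)\in\mathbb R^n$ be frozen channel features of norm at most 1. Use $\phi=(1,\xi\otimes\xi)$ with $\xi=(\varphi(x),y)$, so that $d=(n+1)^2+1$ and $\|\phi\|\le3$.

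For $\|\beta\|\le B$, the function $\delta^2/4-(y-\beta^\top\varphi)^2$ is a linear readout of $\phi$ of norm at most $B^2+2$. Suppose $|y_+-\beta^\top\varphi|\le\delta/4$. The readout is then at least $3\delta^2/16$ at $y_+$, and at most $-5\delta^2/16$ at every label $\delta$ or more away. Such a round is $\gamma$-separated with $\gamma=\delta^2/(16(B^2+2))$.

By (5), the errors number at most $O(d^3\ln((B+2)/\delta))$, plus $55d$ for each round in which the best such linear model misses by more than $\delta/4$.

### B. Channel Quality Indicator (CQI) Selection

The back-off rule of [1] only needs to know whether the BLER reaches a threshold. Encode this as $y=\pm1$ and use $\phi=y\,(\varphi(x),1)$. Then $U(I)$ counts false alarms and missed detections at the transmitted CQI.

Theorem 1 bounds this count in closed loop, where the model's own choices shape its data. It does not cover predictions for CQIs that were never transmitted.

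### C. Threshold Functions

For $x\in\{0,1\}^n$ and $\phi=y\,(x,1)$, Corollary 2 gives $O(n^4\log n)$ errors on every Boolean threshold function, in any order of presentation. No fixed embedding of the cube gives all these functions an inverse-polynomial margin [16], [17]. The result therefore cannot come from a margin bound for a fixed kernel.

### D. Complexity Analysis

Take $M=d+1$, $\sigma=\eta/4$, fixed $T$, and the setting of (5).

1) **Update cost.** Beyond the forward passes, an update needs two outer products in one layer, or $O(d^2)$ operations.

2) **Weight precision.** Start from the orthogonal initialization of Remark 1. Rounding every weight to a multiple of $\epsilon\sigma/(KM\sqrt T)$ respects Assumption 2. The weights stay bounded, so $O(\log d)$ bits per weight suffice, whatever $\gamma$ is.

3) **Merging.** Alternatively, Lemma 4 lets the frozen layers be multiplied into one full-precision matrix. Memory is then $O(d^2)$ real numbers, and inference takes $O(d^2)$ operations per label.

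## VI. Conclusion

For layer-by-layer, error-triggered FF learning of linear readouts, we determined the worst-case exponent of the number of errors at every depth, up to a constant factor. Depth reduces this number from a power of $1/\gamma$ to a logarithm.

The gain is in learning speed. The ReLUs stay in their linear range, and the comparison class is linear in the frozen features. The constants are large, and we report no simulations. Concurrent training of all layers, the Adam and sign updates of [1], and uniform negatives with more than two labels remain open.

## Appendix A. Convergence Analysis of StackTune

For all $\tau>0$ we have $\tau\le\kappa/10$ and $\tau^2\le\kappa/29$. Assumption 1 therefore gives

$$
\eta\le\rho\le\frac1{100},\qquad \frac{6\kappa\tau}{\sqrt K}\le\frac1{20d},\qquad 8\kappa\tau\rho=\frac{32\kappa\tau^2}{\sqrt K}\le\frac1{35d}. \tag{6}
$$

### A. Preliminary Lemmas

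**Proof of Lemma 1.** Since $r'(\zeta)=1+\zeta/T$,

$$
f_s'(\zeta)-c_s=\frac{\psi(r)}T+\Big[\Big(1+\frac\zeta T\Big)^2-1\Big]\psi'(r)+\big[\psi'(r)-1\big].
$$

We have $|r|\le\frac{33}{32}|\zeta|$, $|\psi(r)|\le|r|$ and $1-r^2\le\psi'(r)\le1$. The three terms are thus at most $0.52|\zeta|$, $1.04|\zeta|$ and $0.14|\zeta|$ in absolute value. This proves the first bound and gives $f_s'\in[1/4,7/4]$. The other two bounds follow from $f_s(0)=0$.

The Jacobian of (3) is $I-\eta\sum_sf_s'(\omega^\top z_s)z_sz_s^\top$. On the ball it is symmetric with eigenvalues in $[0,1]$, so the map is 1-Lipschitz there. ∎

**Proof of Lemma 2.** Introduce a reference neuron $u_k$ that starts at $u_0=0$ and follows (3) exactly. We show by induction that after $k$ updates

$$
\|u_k\|\le3\eta\sqrt k,\qquad \|\omega_j-u_k\|\le(1+\epsilon+k\epsilon/K)\,\sigma\le\eta/2\quad\text{for all }j. \tag{7}
$$

For $k=0$ this follows from Assumption 2. Whenever (7) holds, $u_k$ and all rows have norm at most $3\eta\sqrt K+\eta/2\le\rho$. Then all activations are positive and Lemma 1 applies.

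Assume (7) after $k-1$ updates. The second bound passes to step $k$, because (3) is 1-Lipschitz and rounding moves a row by at most $\epsilon\sigma/K$.

For the first bound, recall that the negative label maximizes the goodness. Some neuron $j$ therefore has $h_+[j]\le h_-[j]$, which means $\omega_j^\top(a_{k,+}+a_{k,-})\le0$. By (7), $u_{k-1}^\top(a_{k,+}+a_{k,-})\le\eta$.

Put $\zeta_s=u_{k-1}^\top z_{k,s}$ and $\lambda_{k,s}=1-sf_s(\zeta_s)\in[3/4,5/4]$. Then $u_k=u_{k-1}+\eta\sum_s\lambda_{k,s}a_{k,s}$, and

$$
u_{k-1}^\top\sum_s\lambda_{k,s}a_{k,s}=u_{k-1}^\top(a_{k,+}+a_{k,-})-\sum_s\zeta_sf_s(\zeta_s)\le\eta .
$$

Hence $\|u_k\|^2\le\|u_{k-1}\|^2+2\eta^2+(5\eta/2)^2\le9\eta^2k$, which completes the induction. The sum in (4) equals $u_n/\eta$. ∎

**Proof of Lemma 3.** Each $A_k$ is positive semidefinite, with norm at most 3 and trace at least 2. Therefore

$$
\|P^{-1}\|\le(1-3\eta)^{-K}\le\kappa,\qquad 0<\det P\le\prod_k\exp(-\eta\operatorname{tr}A_k)\le\exp(-2\tau).
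$$

Let $\|v\|=1$. At most $2E$ of the numbers $v^\top a_{k,s}$ are negative, and each is at least $-1$. By (4),

$$
\frac34\sum_{k,s}|v^\top a_{k,s}|\le\sum_{k,s}\lambda_{k,s}|v^\top a_{k,s}|\le v^\top\sum_{k,s}\lambda_{k,s}a_{k,s}+5E\le3\sqrt K+5E .
$$

Since $c_s\le3/2$, it follows that $\sum_k\|A_kv\|\le6\sqrt K+10E$. Telescoping gives

$$
v-P^\top v=\eta\sum_k(I-\eta A_K)\cdots(I-\eta A_{k+1})\,A_kv .
$$

Each factor $I-\eta A_i$ has norm at most 1, so $\|v-P^\top v\|\le\eta(6\sqrt K+10E)$. Finally, $P^{-\top}v=v+P^{-\top}(v-P^\top v)$ has norm at most $1+6\kappa\tau/\sqrt K+10\kappa\eta E$. Apply (6). ∎

**Proof of Lemma 4.** Let $\Omega_k$ be the restriction of $\sqrt T\,W_l$ to $V$ after $k$ updates, and let $D_k=\Pi\Omega_k$. Write $f_s(\zeta)=c_s\zeta+q_s(\zeta)$. By Lemma 1, $q_s$ is $2\rho$-Lipschitz on $[-\rho,\rho]$.

The term $\eta\sum_ss\,z_{k,s}$ in (3) is the same for every row, so $\Pi$ removes it. With $R_k$ the rounding error and $q_s$ applied entrywise,

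$$
D_k=D_{k-1}(I-\eta A_k)+N_k,\qquad N_k=\Pi R_k-\eta\sum_s\Pi\,q_s(\Omega_{k-1}z_{k,s})\,z_{k,s}^\top .
$$

For every $\xi\in\mathbb R^M$, we have $\|\Pi\xi\|^2=\frac1{2M}\sum_{i,j}(\xi_i-\xi_j)^2$. So $\|\Pi q_s(\xi)\|\le2\rho\|\Pi\xi\|$ whenever the entries of $\xi$ lie in $[-\rho,\rho]$. By Lemma 2 this applies to $\xi=\Omega_{k-1}z_{k,s}$, and hence

$$
\|N_k\|\le4\eta\rho\,\|D_{k-1}\|+\epsilon\sigma/K .
$$

Iterating gives $\|D_k\|\le\exp(4\tau\rho)(1+2\epsilon)\sigma\le2\sigma$. Unrolling the recursion then gives

$$
\|D_K-D_0P\|\le\sum_k\|N_k\|\le(8\tau\rho+\epsilon)\,\sigma .
$$

Set $J=D_KP^{-1}/\sigma$. It differs from $\Pi Q_l|_V$ by at most $\kappa(8\tau\rho+\epsilon)$ in norm. Its singular values thus differ from 1 by at most

$$
8\kappa\tau\rho+2\kappa\epsilon\le\frac1{35d}+\frac1{50d}\le\frac1{20d}.
$$

For unit $z\in V$, all pre-activations are positive by Lemma 2. Hence $\Pi h_l=\Pi W_lz=(\sigma/\sqrt T)\,JPz$. ∎

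### B. Convergence Theorem

**Proof of Theorem 1.** Fix a unit vector $w^*$ and a completed cycle. Let $E_l$ count the updates of layer $l$ made on rounds that $w^*$ does not $\gamma$-separate, and let $E=\sum_lE_l$. We claim that

$$
LK\le20\,\kappa\,d\,E. \tag{8}
$$

1) **Coordinates.** By induction on $l$, Lemma 4 gives $z_l=B_lz_0/\|B_lz_0\|$, where $B_l=J_lP_l\cdots J_1P_1$ is a linear bijection from $\mathbb R^d$ to $V_l$. In particular, Lemmas 2–4 apply to every layer. Transposes and determinants below refer to orthonormal bases of the spaces $V_l$.

For $w\in\mathbb R^d$, put $w_0=w$ and $w_l=B_l^{-\top}w$. Then $w_l^\top z_l$ has the same sign as $w^\top z_0$.

2) **Growth.** By Lemmas 3 and 4,

$$
\ln|\det B_L^{-1}|\ge L\big(2\tau-\tfrac1{20}\big).
$$

3) **Confinement.** Let $\|w-w^*\|\le\gamma$. Every update has $e(y_-,y_+)\ge\delta$. So if $w^*$ $\gamma$-separates the round, both signed inputs of layer $l$ have nonnegative inner product with $w_{l-1}$. We can therefore apply Lemma 3 to $w_l=J_l^{-\top}P_l^{-\top}w_{l-1}$. Since $\|J_l^{-\top}\|\le\exp(1/(10d))$ and $\|w\|\le2$,

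$$
\|B_L^{-\top}w\|\le S:=2\exp\Big(\frac{3L}{20d}+10\kappa\eta E\Big).
$$

Apply this to $w=w^*\pm\gamma v$ for an arbitrary unit $v$, and subtract. We obtain $\|B_L^{-\top}\|\le S/\gamma$, and so $|\det B_L^{-1}|\le(S/\gamma)^d$.

4) **Comparison.** Steps 2 and 3 give

$$
L\big(2\tau-\tfrac15\big)\le d\ln(2/\gamma)+10\,\kappa\,\eta\,d\,E .
$$

The left side is at least $L\tau$, and $d\ln(2/\gamma)\le L\tau/2$. Since $\eta=\tau/K$, this proves (8).

5) **Intervals.** Choose $w^*$ attaining $E_\gamma(I)$. Sum (8) over the completed cycles whose updates all lie in $I$. The remaining updates in $I$ belong to at most two cycles, so they number at most $2LK$. For $\tau=1/4$ we have $20\kappa<55$ and $K=O(d^2)$, which gives (5). ∎

**Proof of Corollary 1.** For each fixed $w$, the quantity $E_\gamma([1,N])$ is at most the number of rounds that $w$ fails to separate. Take expectations in (5), then the infimum over $w$. ∎

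**Proof of Corollary 2.** It suffices to show that any finite set of integer vectors $b_i$, with $\|b_i\|\le R$ and lying in an open halfspace through the origin, has normalized margin at least $1/(dR^d)$.

Let $v$ be the minimum-norm solution of $v^\top b_i\ge1$ for all $i$. It lies in the span of the tight constraints. Let the rows of $H$ be $r\le d$ tight vectors forming a basis of that span. Then

$$
\|v\|^2=\mathbf 1^\top(HH^\top)^{-1}\mathbf 1\le r\operatorname{tr}\big((HH^\top)^{-1}\big).
$$

The determinant of $HH^\top$ is a positive integer. By Hadamard's inequality, its principal minors of order $r-1$ are at most $R^{2(r-1)}$. Hence $\|v\|\le dR^{d-1}$, and $v^\top b_i/(\|v\|\|b_i\|)\ge1/(dR^d)$.

Thus $E_\gamma(I)=E_0(I)$. Also $\ln(2/\gamma)\le d\ln(2R)$, so (5) gives the claim. ∎

**Proof of Corollary 3.** We re-establish (4) and Lemma 4 for each layer in turn. The maps in Lemma 4 are odd, so the active layer receives $z_+=-z_-=:a$. While all rows have norm at most $1/12$, the update is

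$$
\omega_j\leftarrow\omega_j+5\eta\big[T(\pi_++\pi_-)-(\pi_--\pi_+)\,\omega_j^\top a\big]a,
$$

where $\pi_s=\big(1+\exp(s(\|h_s\|^2/M-T+\ln3))\big)^{-1}$. In this range $\big|\|h_s\|^2/M-T\big|\le1/5$, so $\pi_+\in[0.2,0.3]$ and $\pi_-\in[0.7,0.8]$.

The centered weights satisfy $D_k=D_{k-1}(I-\eta A_k)$ exactly, with both $c_s$ replaced by $\frac52(\pi_--\pi_+)\in[1,3/2]$. In particular, $\|D_k\|\le\eta/2$.

The mean row $\bar\omega$ starts with norm at most $\eta/2$. It moves by $5\eta T\lambda_ka$, with $\lambda_k\in[3/4,5/4]$. At an update, $4M\bar\omega^\top a=\|h_+\|^2-\|h_-\|^2\le0$. After $n\ge1$ updates it follows that

$$
\|\bar\omega\|\le\frac\eta2+\frac{25}4\eta T\sqrt n,\qquad\Big\|\sum_{k\le n}\lambda_ka_k\Big\|\le\frac32\sqrt n .
$$

Every row therefore has norm at most $7T\tau/\sqrt K\le1/12$, which closes the induction.

So (4) holds with $\lambda_{k,\pm}=\lambda_k$, and Lemma 4 holds with $J=\Pi Q_l|_V$. The proof of Lemma 3 uses only that the coefficients $c_s$ lie in $[0,3/2]$ and sum to at least 2. That proof and the proof of Theorem 1 apply unchanged. ∎

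## Appendix B. Necessity of Depth

**Proof of Theorem 2.** Assume $n\ge1$. Fix orthogonal three-dimensional subspaces $X_1,\dots,X_m$ of $\mathbb R^d$, and assign the layers to them cyclically. While a layer is active, all examples come from its subspace.

For a subspace $X$, let $\mathcal C$ be the set of unit $w\in X$ with $w^\top(yx)\ge0$ for all examples presented so far in $X$. Let $\mu$ be normalized area on the unit sphere of $X$. We show that a layer can be made to err on each of its first $\min\{K_l,n\}$ rounds while $\mathcal C$ keeps at least a fraction $(16n)^{-2}$ of its measure.

1) **Layer dynamics.** Suppose all rows so far have norm at most $1/8$. The frozen layers then compute $Bz_0/\|Bz_0\|$ for some linear map $B$, and the active layer receives $z_\pm=\pm a$. Its mean row $\bar\omega$ starts at 0, and

$$
\|h_+\|^2-\|h_-\|^2=4M\,\bar\omega^\top a .
$$

The prediction is wrong if $\bar\omega^\top a<0$. If $\bar\omega^\top a=0$, we split the product $yx$ so that $y$ is the label that loses ties, and the prediction is again wrong.

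By (3) and Lemma 1, the update adds $\lambda a$ to $\bar\omega$, with $0<\lambda\le5\eta_{l,k}/2\le1/40$. Also by Lemma 1, distances between rows never increase, so they stay at most $1/20$. It is therefore enough to keep $\|\bar\omega\|\le3/40$ for the bound $1/8$ to persist.

2) **If $B$ is injective on $X$.** For $w\in\mathcal C$, let $v(w)$ be the unit vector in $BX$ along $(B|_X)^{-\top}w$. Put $\vartheta=1/(8n)$. A spherical cap of chordal radius $\vartheta$ has normalized area $\vartheta^2/4=(16n)^{-2}$. By averaging, some unit $p\in BX$ satisfies $\|v(w)-p\|\le\vartheta$ on at least this fraction of $\mathcal C$.

We present only examples whose image $a$ lies on the circle of unit vectors in $BX$ with $a^\top p=\vartheta$. Every $w$ in that fraction has $v(w)^\top a\ge0$ and so remains in $\mathcal C$.

Let $\lambda^*$ be the largest coefficient $\lambda$ used so far in this layer, initially 0. After $k\le n$ updates, we maintain

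$$
\Big(1-\frac1{4n^2}\Big)^{k/2}\lambda^*\le\|\bar\omega\|\le\frac3{40}. \tag{9}
$$

This gives $\lambda^*\le2\|\bar\omega\|$, and hence $0\le\bar\omega^\top p\le n\vartheta\lambda^*\le\|\bar\omega\|/4$. As $a$ runs over the circle, $\bar\omega^\top a$ fills an interval with center in $[0,\|\bar\omega\|/32]$ and half-length at least $\frac{15}{16}\|\bar\omega\|$. So for any $\beta\in(0,1/2]$ we can choose $a$ with $\bar\omega^\top a=-\beta\|\bar\omega\|$. This forces an error, and the new squared norm is $\|\bar\omega\|^2-2\beta\lambda\|\bar\omega\|+\lambda^2$.

- If $\|\bar\omega\|\le1/20$, take $\beta=1/(2n)$. The new norm is at least $\sqrt{1-\beta^2}\max\{\|\bar\omega\|,\lambda\}$ and at most $3/40$.
- If $\|\bar\omega\|>1/20$, take $\beta=1/2$. The norm does not increase and stays at least $1/40$.

In both cases (9) is preserved.

3) **If $B$ is not injective on $X$.** Choose a unit $\nu\in X\cap\ker B$, with its sign chosen so that $w^\top\nu>0$ on at least half of $\mathcal C$. Choose a unit $p\in X$ orthogonal to $\nu$. Present only examples with $yx$ along $\nu\pm\iota p$. For small enough $\iota>0$, at least a third of $\mathcal C$ survives.

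The images of these two examples are $\pm a_0$ for a single vector $a_0$ of norm 0 or 1. Always choose the one with $\bar\omega^\top a\le0$. Every round is then an error, and $\bar\omega$ remains a multiple of $a_0$ of norm at most $1/40$.

4) **The stream.** Play in this way until $n$ errors have occurred or the algorithm resets. A reset restores the initial state, so repeating the same examples then forces an error in every round. In either case, each subspace serves at most $\lceil L/m\rceil$ layers. Hence

$$
\mu(\mathcal C)\ge\mu_0:=(16n)^{-2\lceil L/m\rceil}.
$$

5) **The margin.** In a subspace that was used, let $c$ be the point of least norm in the convex hull of the unit vectors along the presented $yx$. By Carathéodory's theorem, $c$ is a convex combination in which some such vector $b$ has weight at least $1/4$. Every $w\in\mathcal C$ then satisfies

$$
0\le w^\top b\le4\,w^\top c\le4\|c\|.
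$$

This band has normalized area at most $2\|c\|$, so $\|c\|\ge\mu_0/2$. By minimality of $c$, the unit vector $c/\|c\|$ has margin at least $\|c\|$ on the examples of this subspace.

Add these unit vectors over the used subspaces and normalize. The resulting margin is at least $\mu_0/(2\sqrt d)$, which is at least $\gamma$ by the choice of $n$. ∎

**Proof of Corollary 4.** Since $m\ge d/5$, we have $\lceil L/m\rceil\le6/\chi$. The lower bound follows from Theorem 2 when $2\gamma\sqrt d\le1$, and it is zero otherwise.

For the upper bound, use the orthogonal initialization of Remark 1 with exact updates. By (6), this setting is among those allowed in Theorem 2.

If $L\le d$, take $\tau=1/4$ and an admissible $K>4/\gamma^2$. Taking the inner product of the sum in (4) with the separating vector gives $\frac32\gamma n\le3\sqrt n$. The first layer thus makes at most $(2/\gamma)^2$ errors and is never frozen.

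If $L>d$, take $\tau=\max\{1/4,(2d/L)\ln(2/\gamma)\}$ and $K=\lceil1600\,d^2\kappa^4\rceil$. Theorem 1 gives at most $2LK$ errors, and $\kappa^4\le\exp(4)\,(2/\gamma)^{32d/L}$. ∎
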